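# Linear-Time Queries That Need Arbitrarily High Polynomial Work on Constant-Time PRAMs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every relational algebra query can be evaluated in constant time on a CRCW PRAM. Keppeler, Schwentick and Spinrath showed for several query classes that work $\mathcal O(t^{1+\varepsilon})$ suffices for this, where $t$ is the sequential evaluation time. This article asks whether the same holds for every query, and shows that it fails by an arbitrary polynomial. For every rational $\kappa>1$ there is a Boolean relational algebra query whose work exponent in constant time is exactly $\kappa$, although it can be evaluated in linear sequential time, and even with linear work in polylogarithmic time. The upper bounds assume that data values are small numbers. The lower bound is unconditional. It holds for randomised Priority CRCW PRAMs with logarithmic word size and running time $o(\log N/\log\log N)$ on inputs of size $N$. Combined with a recent sequential algorithm of Bringmann and Gorbachev, the method also gives a small polynomial gap for the self-join-free triangle, clique and hyperclique joins. For these, costs are measured in input and output size, and the result array counts towards the work.

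## 1 Introduction

Relational algebra queries can be evaluated in constant time by a CRCW PRAM with polynomially many processors [Imm89]. Keppeler, Schwentick and Spinrath [KSS26] began the study of how large this polynomial has to be. For semijoin algebra queries, acyclic conjunctive queries and worst-case optimal joins, they gave $\mathcal O(1)$-time algorithms with work $\mathcal O(t^{1+\varepsilon})$ for every $\varepsilon>0$, where $t$ is the corresponding sequential bound. They call this *weak work-efficiency* and propose it as the standard for constant-time query evaluation.

This article asks whether that standard can always be met. If a relational algebra query has a fast sequential algorithm, does it have a constant-time algorithm with nearly the same work? The lower bounds of [KSS26] do not decide this. Those derived from compaction concern the format of the result, and they allow work $\mathcal O(t^{1+\varepsilon})$ for approximately compact results. The quadratic ones, for data that can only be tested for equality, hold for sequential algorithms as well.

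**Example 1.1.** Suppose that a database contains the addition and multiplication tables of a field $F$ with $n$ elements, and a relation $R\subseteq F\times F$. For a fixed $K$, consider the first-order query
$$\exists f_0\ldots\exists f_{K-1}\ \forall a\quad R\big(a,\ f_0+f_1a+\dots+f_{K-1}a^{K-1}\big).$$
A PRAM can evaluate it in constant time by trying all $n^K$ polynomials. If $R$ contains at most a $\frac1{4K}$-fraction of all points, a sequential algorithm can do much better. Following Sudan [Sud97], it solves one system of linear equations and extracts fewer than $n$ candidates from the solution. This takes time $\mathcal O(n^6)$ for every $K$.

Linear systems cannot be solved in constant time with polynomial work, but that only excludes one algorithm. A lower bound for all algorithms faces two obstacles.

- The query does have a constant-time algorithm with polynomial work, so the usual reductions from parity do not apply.
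- The standard translation of PRAMs into circuits [SV84] increases the size polynomially, so it does not preserve the exponent that we want to determine.

We show that, for a variant of this query, trying all polynomials is essentially optimal in constant time. Let $\mathsf{IN}$ and $\mathsf{OUT}$ denote the input size and the result size, and assume that data values are small numbers. For every rational $\kappa>1$ we obtain a Boolean relational algebra query with the following properties (Theorem 5.1).

- It can be evaluated in sequential time $\mathcal O(\mathsf{IN})$, and with work $\mathcal O(\mathsf{IN})$ in time $\mathcal O(\log^2\mathsf{IN})$.
- It can be evaluated in constant time with work $\mathcal O(\mathsf{IN}^{\kappa+\varepsilon})$, for every $\varepsilon>0$.
- It needs work $\mathsf{IN}^{\kappa-o(1)}$ in time $o(\log\mathsf{IN}/\log\log\mathsf{IN})$.

For integers $\kappa$, these queries share one schema and have first-order definitions of length $\mathcal O(\kappa)$. Since work $\mathsf{IN}^{\mathcal O(\ell)}$ suffices for every sentence of length $\ell$, the gap is the largest possible, up to a constant factor in the exponent.

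These queries are built for the purpose and use padding. However, weak work-efficiency already fails for the triangle join, and for all clique and hyperclique joins, under the cost conventions of Section 2 (Corollary 5.4). There the gap that we prove is small, and the sequential algorithm is due to Bringmann and Gorbachev [BG26].

**Outline.** Section 2 fixes the model and recalls three tools. Section 3 develops the lower bound method. Section 4 determines the complexity of the problem behind Example 1.1. Section 5 derives the results on query evaluation, which are summarised in Table 1.

**Related work.** Beame [Bea90] proved processor lower bounds for finding small cliques on CRCW PRAMs. Rossman [Ros08] showed that $k$-Clique needs size $\omega(n^{k/4})$ at every constant circuit depth. His method was extended to other patterns by Amano [Ama10] and by Li, Razborov and Rossman [LRR17]. Recently, Chukhin [Chu26] gave constant-depth lower bounds for hypercliques and orthogonal vectors.

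Such bounds do not by themselves separate constant-time work from sequential time. Rossman's bound and padding would turn a sequential $k$-Clique algorithm with exponent $o(k)$ into an unbounded gap. A gap that is linear in the length of the query would require an exponent independent of $k$. Theorem 5.1 uses no clique algorithm and none of the recent refutations of fine-grained hypotheses (see [BG26] for an overview). We are not aware of an earlier result of its kind.

The plan of Section 3 is Rossman's: plant a witness in a random input, locate the first point of the computation that combines a large part of it, and use the switching lemma to show that few such parts can be combined. We carry this out for processors and memory cells, so that no polynomial factor is lost. We also track monomials over $\mathbb F_2$, which lets us handle randomised algorithms and witnesses of polynomial size. Random restrictions were applied to PRAMs by Beame and Håstad [BH89], and polynomial degree by Dietzfelbinger, Kutyłowski and Reischuk [DKR94].

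The problem in Example 1.1 is Andreev's [And85]. Potukuchi [Pot19] proved exponential bounded-depth lower bounds for it when the degree is linear in the field size. We need constant degree, where the problem is first-order definable. Our sequential algorithm is the known list recovery procedure for Reed–Solomon codes [ALRS98, Sud97, RR00].

## 2 Background on CRCW PRAMs and Databases

In this section, we describe the machine model and the representation of databases, both following [KSS26]. We then state the results from the literature that we use.

### 2.1 Parallel Random Access Machines

A memory cell holds a word of $\mathcal O(\log\mathsf{IN})$ bits, addresses are words, and each processor has constantly many registers. The number of active processors may depend on the data, say through a designated memory cell. The active processors are always those with the smallest numbers. The *work* is the total number of steps they perform. Thus a computation with work $W$ involves only the processors $1,\dots,W$.

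Our algorithms are deterministic and run on an Arbitrary CRCW PRAM. Our lower bounds hold for the stronger Priority model, where the processor with the smallest number wins a write conflict. They also hold for non-uniform and for *randomised* algorithms. A randomised algorithm obeys its time and work bounds for all coin tosses, and errs with probability at most $\frac13$ on each input.

### 2.2 Databases and their Representation

We use the *dictionary setting* of [KSS26], in which data values are positive integers bounded linearly in the size of the database. Each input relation is an array of known length that is *compact* and *concise*: every cell holds a tuple, and no tuple occurs twice. By $\mathsf{IN}$ we denote the maximal length of these arrays, and by $\mathsf{OUT}$ the number of result tuples. The arrays in our lower bounds are even lexicographically ordered.

The answer to a Boolean query is written into a fixed cell. Other results are written into an array that may have empty cells. We count the length of this array towards the work, since any use of the result has to inspect its cells.

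We call a query *weakly work-efficient* if the following holds. Whenever it has a sequential algorithm with time bound $t(\mathsf{IN},\mathsf{OUT})\ge\mathsf{IN}+\mathsf{OUT}$, it has, for every $\varepsilon>0$, an $\mathcal O(1)$-time algorithm with work $\mathcal O(t(\mathsf{IN},\mathsf{OUT})^{1+\varepsilon})$.

### 2.3 Tools

A *$p$-random restriction* independently leaves each Boolean variable free with probability $p$, and otherwise fixes it to a uniformly random value.

**Proposition 2.1** ([Hås86]; see [O'D14, Section 4.4]). *If a function has a DNF or CNF of width at most $w$, then after a $p$-random restriction its decision tree depth is at least $d$ with probability at most $(5pw)^d$.*

**Proposition 2.2** ([GZ95]; see [KSS26, Section 4.2]). *For every $\varepsilon>0$, an array of length $m$ with $k$ non-empty cells can be compacted into an array of length at most $2k$ in constant time with work $\mathcal O(m^{1+\varepsilon})$.*

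**Proposition 2.3** ([BGH82, Mul87]). *Consider a homogeneous linear system with $m$ unknowns and fewer than $m$ equations, over a field whose operations take unit time. A non-zero solution can be found deterministically in time $\mathcal O(\log^2m)$ with work $m^{\mathcal O(1)}$. The exponent does not depend on the field.*

## 3 A Lower Bound Method for CRCW PRAMs

In this section, we bound how many small sets of input positions a fast PRAM can combine on a random input. The outcome is Proposition 3.3, from which all our lower bounds follow.

### 3.1 Snapshots and Monomials

A *machine* over a set $V$ of Boolean variables has processors $1,\dots,W$ and runs for $T$ steps. The initial states of the processors are fixed, and the initial content of each cell depends on at most one variable. In each step, every processor

1. reads the cell determined by its state;
2. enters a new state, determined by its old state and the word read; and
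3. possibly writes a word into a cell, both determined by the new state.

The functions involved are arbitrary and may depend on the processor and the step. Write conflicts are resolved by priority. A PRAM that runs on a family of inputs in which each cell depends on at most one variable is such a machine, up to a constant factor in time. A randomised machine is a distribution over machines with the same bounds.

Throughout this section, $n\ge4$ is a size parameter and $c$ is a constant. We assume that $1\le T\le\log n$, and that the numbers of variables, processors, states, words and cells are at most $n^c$.

We think of the writes of one step as being carried out in the order $W,W-1,\dots,1$. The *snapshots* of a machine are the following functions of the input $x\in\{0,1\}^V$:

- the initial states $s_{i,0}$ and the initial cell contents;
- the state $s_{i,t}$ of processor $i$ after step $t$;
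- the content $c_{\alpha,t,i}$ of cell $\alpha$ after processors $W,\dots,i$ have had their turn to write in step $t$.

We write $c_{\alpha,t,W+1}$ for the content of $\alpha$ before step $t$. Snapshots are ordered chronologically, and within a step the states come first.

For $Z\subseteq V$, let $x^Z$ result from $x$ by flipping the variables in $Z$. For $h\colon\{0,1\}^V\to\mathbb F_2$, the function $z\mapsto h(x\oplus z)$ is given by a unique multilinear polynomial over $\mathbb F_2$. The coefficient of $\prod_{v\in S}z_v$ in it is
$$\sum_{Z\subseteq S}h(x^Z). \tag{1}$$
We call $S$ a *monomial of a snapshot $g$ at $x$* if this coefficient is $1$ for $h=\varphi\circ g$, for some map $\varphi$ from the values of $g$ to $\mathbb F_2$.

A set $S$ is *busy at $x$* if there are a processor $i$ and a step $t$ such that

- $S$ is a monomial of $s_{i,t}$ at $x$, or
- $S$ is a monomial of $c_{\alpha,t,i}$ at $x$, for a cell $\alpha$ into which $i$ writes in step $t$ on some input $x^Z$ with $Z\subseteq S$.

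By (1), whether $S$ is busy at $x$ depends only on the values of $x$ outside $S$.

Let $\mathcal U$ be a family of subsets of $V$, each with at least two elements. A set $S\in\mathcal U$ is *critical* if it is the union of two sets that are not in $\mathcal U$.

**Lemma 3.1.** *If some snapshot has a monomial at $x$ that belongs to $\mathcal U$, then some critical set is busy at $x$.*

*Proof.* Let $g$ be the first snapshot with a monomial $S\in\mathcal U$ at $x$, witnessed by $\varphi$. Initial snapshots depend on at most one variable, so $g$ is not one of them.

If $g=s_{i,t}$, let $\alpha(\sigma)$ be the cell that $i$ reads in step $t$ when it is in state $\sigma$. For suitable maps $\varphi_\sigma$, we have
$$\varphi\circ g=\sum_\sigma[s_{i,t-1}=\sigma]\cdot(\varphi_\sigma\circ c_{\alpha(\sigma),t,W+1}).$$
If $g=c_{\alpha,t,i}$, then similarly
$$\varphi\circ g=\sum_\sigma[s_{i,t}=\sigma]\cdot(\varphi_\sigma\circ c_{\alpha,t,i+1}).$$
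In both cases, $S$ has coefficient $1$ in one of the products. It is therefore the union of a monomial of the first factor and a monomial of the second. These are monomials of earlier snapshots, so neither is in $\mathcal U$. Hence $S$ is critical.

In the first case, $S$ is busy by definition. In the second case, suppose that $i$ writes into $\alpha$ in step $t$ on none of the inputs $x^Z$ with $Z\subseteq S$. Then $c_{\alpha,t,i}$ and $c_{\alpha,t,i+1}$ agree on these inputs. By (1), $S$ is then a monomial of $c_{\alpha,t,i+1}$, contradicting the choice of $g$. ∎

### 3.2 Counting Busy Sets

An input is *$\beta$-random* if its variables are independently $1$ with probability $\beta$.

**Lemma 3.2.** *For every constant $\ell$ and every $0<\beta\le\frac12$, the expected number of sets of size at most $\ell$ that are busy at a $\beta$-random input is at most*
$$W\beta^{-\ell}(\log n)^{\mathcal O(T)}.$$
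*The hidden constant depends only on $c$ and $\ell$.*

*Proof.* The first three steps treat $\beta=\frac12$.

*Step 1: a circuit.* One unbounded fan-in circuit with $G=n^{\mathcal O(1)}$ gates and depth $d=\mathcal O(T)$ computes all bits of all snapshots. Indeed, initial bits are constants or literals. A bit of $s_{i,t}$ is a disjunction of conditions
$$s_{i,t-1}=\sigma\ \wedge\ c_{\alpha(\sigma),t,W+1}=u$$
over polynomially many pairs $(\sigma,u)$. Whether $i$ writes into $\alpha$, and each bit that it writes, is a function of $s_{i,t}$ and thus has a DNF of polynomial size. Finally, a bit of $c_{\alpha,t,i}$ is taken from the smallest processor $i'\ge i$ that writes into $\alpha$, or from $c_{\alpha,t,W+1}$ if there is none. This is a DNF of polynomial size in the preceding values.

*Step 2: decision trees.* Let $M=(n^c+1)^\ell$, which bounds the number of sets of size at most $\ell$. Let $w=\lceil\log_2(GM)\rceil=\mathcal O(\log n)$ and $p=\frac1{10w}$. We apply $d$ independent $p$-random restrictions in succession.

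If the inputs of a gate have decision trees of depth at most $w$, then the gate has a DNF or CNF of width at most $w$. By Proposition 2.1, after the next restriction it has a decision tree of depth at most $w$, except with probability $2^{-w}$. By induction on the depth, all gates end up with such trees, except with probability $G2^{-w}\le1/M$. In that case we call the combined restriction *good*. Under a good restriction, every snapshot has a decision tree of depth $\Delta=\mathcal O(\log^2n)$, obtained by evaluating its bits one after another.

The combined restriction can be sampled as follows. Choose $x$ uniformly. Independently, put each variable into a set $Y$ with probability $p^d$. Then fix the variables outside $Y$ according to $x$.

*Step 3: counting.* Fix $x$ and $Y$ that yield a good restriction. We view the decision trees as querying the flips $z_v$, $v\in Y$, none of them twice on a path. A leaf is determined by the depths at which its path receives the answer $1$. Hence each tree has at most $(\Delta+1)^\ell$ *light* leaves, that is, leaves with at most $\ell$ such answers.

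A leaf with answers $1$ on a set $A$ and answers $0$ on a set $A'$ has the indicator
$$\prod_{v\in A}z_v\prod_{v\in A'}(1+z_v).$$
All its monomials lie between $A$ and $A\cup A'$. Under the restriction, each $\varphi\circ g$ is a sum of leaf indicators of the tree for $g$. Thus every monomial $S\subseteq Y$ of $g$ with $|S|\le\ell$ consists of variables on the path to a light leaf. So $g$ has at most $(\Delta+1)^{2\ell}$ such monomials.

Moreover, the inputs $x^Z$ with $Z\subseteq Y$ and $|Z|\le\ell$ reach only light leaves of the tree for $s_{i,t}$. Over all these inputs, processor $i$ writes into at most $(\Delta+1)^\ell$ cells in step $t$. Altogether, at most $2WT(\Delta+1)^{3\ell}$ subsets of $Y$ of size at most $\ell$ are busy at $x$.

Restrictions that are not good contribute at most $M\cdot\frac1M=1$ to the expected number of such subsets. Since $Y$ is independent of $x$,
$$p^{d\ell}\sum_{|S|\le\ell}\Pr[S\text{ is busy}]\ \le\ \sum_{|S|\le\ell}\Pr[S\text{ is busy and }S\subseteq Y]\ \le\ 2WT(\Delta+1)^{3\ell}+1.$$
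As $p^{-d\ell}=(\log n)^{\mathcal O(T)}$, the claim follows for $\beta=\frac12$.

*Step 4: arbitrary $\beta$.* Put each variable into a set $V'$ with probability $2\beta$. Choose $x$ uniformly on $V'$, and set it to $0$ elsewhere. Then $x$ is $\beta$-random.

For each fixed $V'$, we apply the case just proved to the machine whose other variables are set to $0$. The expected number of busy subsets of $V'$ of size at most $\ell$ is therefore at most $W(\log n)^{\mathcal O(T)}$. For $|S|\le\ell$, the event $S\subseteq V'$ has probability at least $\beta^\ell$. It is independent of the values of $x$ outside $S$, and hence of whether $S$ is busy. The lemma follows. ∎

The circuit of Step 1 can be far larger than $W$. This does no harm, because only the logarithm of its size enters the bound.

**Proposition 3.3.** *Consider a randomised machine on a $\beta$-random input $x$, where $0<\beta\le\frac12$. Let $\mathcal U$ be a random family of sets with at least two elements each, independent of $x$ and of the coins. Assume that*

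1. *all critical sets have size at most $\ell$, for a constant $\ell$;*
2. *each fixed set belongs to $\mathcal U$ with probability at most $\theta$; and*
3. *with probability at least $\frac12$, the final content of some cell has a monomial at $x$ that belongs to $\mathcal U$.*

*Then $W\ge\beta^\ell\,\theta^{-1}(\log n)^{-\mathcal O(T)}$.*

*Proof.* By Lemma 3.1, independence, and Lemma 3.2 applied to each outcome of the coins,
$$\tfrac12\ \le\ \sum_{|S|\le\ell}\Pr[S\in\mathcal U]\cdot\Pr[S\text{ is busy}]\ \le\ \theta\,W\beta^{-\ell}(\log n)^{\mathcal O(T)}.\qquad∎$$

## 4 Finding a Curve

In this section, we study a variant of Example 1.1. The fast algorithm mentioned there needs a sparse relation, whereas a query has to be answered on all inputs. We therefore build sparsity into the problem.

Fix $K\ge2$ and let $B=4K$. Let $F$ be a field with $n$ elements, given by its tables, and let $R\subseteq F\times F$ be given by an $n\times n$ table of bits. The *column* of $a\in F$ is $\{a\}\times F$. A point $(a,b)$ is *isolated* if
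$$(a,b)\in R\quad\text{and}\quad(a,b+1),\dots,(a,b+B-1)\notin R.$$
The problem $\mathrm{Curve}_K$ asks whether there is a polynomial $f$ of degree less than $K$ such that $(a,f(a))$ is isolated for every $a\in F$. We call such an $f$ a *solution*.

**Lemma 4.1.** *Each column contains at most $n/B$ isolated points.*

*Proof.* Let $(a,b)$ and $(a,b')$ be isolated, and let $b+i=b'+i'$ for integers $0\le i\le i'<B$. Then $(a,b'+(i'-i))=(a,b)\in R$, which forces $i=i'$ and $b=b'$. Thus the map $(b,i)\mapsto b+i$ into $F$ is injective. ∎

### 4.1 Lower Bound

**Proposition 4.2.** *Let $n$ be a sufficiently large prime. Consider a randomised machine as in Section 3 whose variables are the bits of $R$. If it decides $\mathrm{Curve}_K$ over $\mathbb F_n$ in $T$ steps with error at most $\frac13$, then it has at least $n^K(\log n)^{-\mathcal O(T)}$ processors.*

*Proof.* Let $j=BK$ and $\eta=2^{-j-3}$. We first reduce the error to $\eta$ by taking the majority of constantly many runs, each on its own copy of the initial memory. This changes $W$ and $T$ by constant factors.

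Let $x$ be uniform, and let $f$ be an independent, uniformly random polynomial of degree less than $K$. Define
$$P_f=\{(a,f(a)+i)\mid a\in\mathbb F_n,\ 0\le i<B\},\qquad \mathcal U=\{S\subseteq P_f\mid |S|\ge j\}.$$
We verify the three conditions of Proposition 3.3.

For (1), a critical set is the union of two subsets of $P_f$ of size less than $j$. So we can take $\ell=2j$.

For (2), let $S$ be a set that belongs to $\mathcal U$ for some $f$. It has at most $B$ points in each column, so it meets at least $K$ columns. Fix a point of $S$ in each of $K$ columns. The values of $f$ in these columns are independent and uniform, and each of the points allows only $B$ values. Hence we can take $\theta=(B/n)^K$.

For (3), let $h$ be the Boolean function that the machine computes for the chosen coins, and consider the cube $C=\{x^Z\mid Z\subseteq P_f\}$. As $n>B$, it contains an input $x^*$ that is $1$ on the graph of $f$ and $0$ on the rest of $P_f$. For this input $f$ is a solution. Thus $h(x^*)=1$ with probability at least $1-\eta$.

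On the other hand, since $x$ is uniform, a random element of $C$ is a uniformly random input. Such an input has a solution with probability at most $n^K2^{-n}\le\eta$. So the expected fraction of $C$ on which $h$ is $1$ is at most $2\eta$. By Markov's inequality, this fraction is less than $2^{-j}$ with probability at least $\frac34$.

With probability at least $\frac12$, both events occur. A non-zero multilinear polynomial of degree $e$ over $\mathbb F_2$ is $1$ on at least a $2^{-e}$-fraction of all inputs, because a monomial of maximal degree survives every assignment to the other variables. Hence $h$ has degree greater than $j$ on $C$, and the answer cell has a monomial in $\mathcal U$.

Proposition 3.3 with $\beta=\frac12$ now gives the bound. ∎

### 4.2 Algorithms and Upper Bounds

Testing every polynomial in every column takes work $\Theta(n^{K+1})$. To match the lower bound, we discard candidates in stages.

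**Proposition 4.3.** *For every $\varepsilon>0$, there is an $\mathcal O(1)$-time algorithm for $\mathrm{Curve}_K$ with work $\mathcal O(n^{K+\varepsilon})$.*

*Proof.* The isolated points can be marked with work $\mathcal O(n^2)$. We say that $f$ *passes* column $a$ if $(a,f(a))$ is isolated.

We claim that at most $n^K/t$ polynomials of degree less than $K$ pass $t$ given columns. For a random $f$, the events of passing these columns are pairwise independent, since $K\ge2$. By Lemma 4.1, the number of columns passed has mean at most $t/2$. Its variance is at most $t/4$. By Chebyshev's inequality, it equals $t$ with probability at most $1/t$, as claimed.

Choose an integer $e\ge K/\varepsilon$, and let $t_i=\min\{n,\lceil n^{1/e}\rceil^i\}$ for $0\le i\le e$. The algorithm starts with an array of all $n^K$ polynomials. In stage $i=1,\dots,e$, it assigns $t_i$ processors to each cell, removes the polynomials that fail one of the first $t_i$ columns, and compacts the array. It accepts if a polynomial remains in the end. This is correct because $t_e=n$.

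By the claim and Proposition 2.2, the array has length at most $2n^K/t_{i-1}$ before stage $i$. The tests of this stage therefore need work $\mathcal O(n^{K+1/e})$. The compaction can be done with work $\mathcal O(n^{K(1+1/e)})$. Both bounds are in $\mathcal O(n^{K+\varepsilon})$. ∎

The next algorithm combines the interpolation step of [ALRS98, Sud97] with the root finding of [RR00]. We give the details, since it matters that the exponent does not depend on $K$.

**Proposition 4.4.** *There is an integer $r_0\ge6$ such that, for every fixed $K\ge2$, $\mathrm{Curve}_K$ can be decided in sequential time $\mathcal O(n^6)$, and in parallel time $\mathcal O(\log^2n)$ with work $\mathcal O(n^{r_0})$.*

*Proof.* Let $d_X=\lfloor n/2\rfloor$ and $d_Y=\lfloor n/(2K)\rfloor$. The algorithm first computes a non-zero polynomial $Q(X,Y)$, of degree at most $d_X$ in $X$ and at most $d_Y$ in $Y$, that vanishes on all isolated points. This is a homogeneous linear system with $(d_X+1)(d_Y+1)>n^2/B$ unknowns. By Lemma 4.1 it has at most $n^2/B$ equations, so $Q$ exists.

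If $f$ is a solution, then $Q(X,f(X))$ has $n$ roots and degree at most $d_X+(K-1)d_Y<n$. Hence $Q(X,f(X))=0$.

To find all such $f$, the algorithm builds a tree with levels $0,\dots,K$. For a non-zero polynomial $H$, let $H^*$ be $H$ divided by the largest power of $X$ that divides it. The root is labelled with $Q^*$. A node with label $H$ has one child for each root $\gamma\in F$ of the non-zero polynomial $H(0,Y)$. This child is labelled with
$$H_\gamma=H(X,XY+\gamma)^*.$$
If $H(X,g(X))=0$ and $g=\gamma+X\tilde g$, then $H(0,\gamma)=0$ and $H_\gamma(X,\tilde g(X))=0$. By induction, the coefficients of every solution spell a path to level $K$. The algorithm tests the polynomials of all these paths directly.

We next bound the size of the tree. Let $\gamma$ be a root of $H(0,Y)$ of multiplicity $\mu$, and write $H=\sum_iA_i(X)(Y-\gamma)^i$. Then $A_\mu(0)\ne0$ and
$$H(X,XY+\gamma)=\sum_iA_i(X)X^iY^i.$$
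The largest power $X^\nu$ dividing this polynomial satisfies $\nu\le\mu$. After the division, all terms with $i>\nu$ vanish at $X=0$. So $H_\gamma(0,Y)$ has degree at most $\mu$. It follows that the sum of the degrees of the polynomials $H(0,Y)$ does not increase from one level to the next. Each level below the root thus has at most $d_Y$ nodes.

All labels have degree at most $d_X+Kd_Y\le n$ in $X$ and at most $n$ in $Y$. Sequentially, each node costs time $\mathcal O(n^3)$, with roots found by trying all field elements. Gaussian elimination for $Q$ dominates, with time $\mathcal O(n^6)$.

In parallel, $Q$ is found by Proposition 2.3. Each of the constantly many levels, and the final test, takes time $\mathcal O(\log^2n)$, using repeated squaring for powers and balanced trees for sums. The work is polynomial in $n$, with an exponent independent of $K$. ∎

These bounds also have a meaning for circuits.

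**Corollary 4.5.** *For every fixed $K\ge2$ and primes $n$, the function $\mathrm{Curve}_K$ on $n^2$ bits has a DNF with $n^K$ terms. It has general Boolean circuits of polynomial size, with an exponent independent of $K$. Its unbounded fan-in AND/OR/NOT circuits of depth $o(\log n/\log\log n)$ need $n^{K-o(1)}$ wires.*

*Proof.* The first claim follows from the definition, and the second from Proposition 4.4. For the third, a circuit with $W$ wires and depth $d$ is simulated by a machine with one processor per wire in $\mathcal O(d)$ steps. If $W\le n^K$, Proposition 4.2 applies. ∎

## 5 Query Evaluation

We now turn to queries, first of the full relational algebra and then to joins. Table 1 gives an overview.

**Table 1.** Bounds in the dictionary setting. The lower bounds hold for time $o(\log\mathsf{IN}/\log\log\mathsf{IN})$.

| Query | Sequential time | Work in constant time | Work lower bound |
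|---|---|---|---|
| $q_\kappa$ (Theorem 5.1) | $\mathcal O(\mathsf{IN})$ | $\mathcal O(\mathsf{IN}^{\kappa+\varepsilon})$ | $\mathsf{IN}^{\kappa-o(1)}$ |
| Triangle join with $\mathsf{OUT}=\mathcal O(\mathsf{IN}^{540/362})$ | $\mathsf{IN}^{540/362+o(1)}$ [BG26] | $\mathcal O(\mathsf{IN}^{3/2+\varepsilon})$ [KSS26] | $\mathsf{IN}^{541/362-o(1)}$ (Theorem 5.2) |

### 5.1 Relational Algebra Queries

**Theorem 5.1.** *For every rational $\kappa>1$ there is a Boolean relational algebra query $q_\kappa$ for which the following statements hold in the dictionary setting.*

*(a) It can be evaluated in sequential time $\mathcal O(\mathsf{IN})$, and in parallel time $\mathcal O(\log^2\mathsf{IN})$ with work $\mathcal O(\mathsf{IN})$.*

*(b) For every $\varepsilon>0$, it can be evaluated in constant time with work $\mathcal O(\mathsf{IN}^{\kappa+\varepsilon})$.*

*(c) Every randomised Priority CRCW PRAM algorithm that evaluates it in time $o(\log\mathsf{IN}/\log\log\mathsf{IN})$ needs work $\mathsf{IN}^{\kappa-o(1)}$, for infinitely many input sizes.*

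*For integers $\kappa$, the queries have a common schema and first-order definitions of length $\mathcal O(\kappa)$, counting each variable as one symbol.*

*Proof.* Write $\kappa=K/r$ with integers $K>r\ge r_0$. If $\kappa$ is an integer, choose $r=r_0$. The schema has a unary relation $F$, ternary relations $\mathit{Add}$ and $\mathit{Mul}$, a binary relation $R$, and an $r$-ary relation $\mathit{Pad}$. The query states that

1. $F^r\subseteq\mathit{Pad}$;
2. $\mathit{Add}\cap F^3$ and $\mathit{Mul}\cap F^3$ are the operation tables of a field on $F$; and
3. $R\cap F^2$ is a positive instance of $\mathrm{Curve}_K$ over this field.

Conditions (1) and (2) are expressed by first-order sentences of length $\mathcal O(r)$. For (3), we quantify the unit and the $K$ coefficients existentially, and $a$ universally. The value $f(a)$ is described by Horner's rule with $\mathcal O(K)$ atoms. Its isolation is described by $\mathcal O(B)=\mathcal O(K)$ further atoms. The total length is $\mathcal O(K+r)$. All quantifiers range over $F$, so the sentence can be translated into the relational algebra [Cod72].

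The algorithms for (a) and (b) start in the same way. Let $n=|F|$. If $n<2$ or $n^r>\mathsf{IN}$, then (1) or (2) fails and they reject. Otherwise, they store the position of each element of $F$ in a table indexed by data values. With one processor per tuple, they convert the restrictions of the other relations to $F$ into bit tables of size at most $n^r\le\mathsf{IN}$.

Condition (1) is then checked with $n^r$ processors. For (2), $\mathcal O(n^4)$ processors check that both ternary relations are total functions, build their value tables, and test the field axioms. So far, the time is constant and the work is $\mathcal O(\mathsf{IN})$. Since $n\le\mathsf{IN}^{1/r}$, deciding (3) by Proposition 4.4 yields (a), and deciding it by Proposition 4.3 yields (b).

Towards (c), let $n$ be a prime. We represent $a\in\mathbb F_n=\{0,\dots,n-1\}$ by the value $2a+1$. The relations $F$, $\mathit{Add}$ and $\mathit{Mul}$ describe $\mathbb F_n$, and $\mathit{Pad}=F^r$. The array for $R$ has one position for each $(a,b)\in\mathbb F_n^2$. It holds $(2a+1,2b+1)$ if $x_{a,b}=1$, and $(2a+1,2b+2)$ otherwise.

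For every $x$, these arrays are compact, concise and ordered, and $\mathsf{IN}=n^r$. Each cell depends on at most one variable, and the query holds if and only if $x$ is a positive instance of $\mathrm{Curve}_K$. Let $W$ be the maximal work of the algorithm on these databases. If $W\le n^K$, the algorithm yields a machine to which Proposition 4.2 applies. In either case,
$$W\ \ge\ n^K(\log n)^{-o(\log n/\log\log n)}\ =\ n^{K-o(1)}\ =\ \mathsf{IN}^{\kappa-o(1)}.\qquad∎$$

### 5.2 Join Queries

For $k>h\ge2$, the *hyperclique join* $q_{k,h}$ has $k$ attributes. It joins $m=\binom kh$ distinct relations $R_1,\dots,R_m$, one for each set of $h$ attributes. Thus $q_{3,2}$ is the triangle join, $q_{k,2}$ is a clique join, and $q_{k,k-1}$ is a Loomis–Whitney join. The weakly worst-case optimal algorithm of [KSS26] evaluates $q_{k,h}$ with work $\mathcal O(\mathsf{IN}^{k/h+\varepsilon})$. We show that the work cannot decrease in proportion to the result size.

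**Theorem 5.2.** *Let $k>h\ge2$, $m=\binom kh$ and $0<\delta\le\frac1m$. Consider a randomised Priority CRCW PRAM algorithm that evaluates $q_{k,h}$ in time $o(\log\mathsf{IN}/\log\log\mathsf{IN})$. For all sufficiently large $n$, there is a database with $\mathsf{IN}=n^h$ and $\mathsf{OUT}\le4(k+1)n^{k-m\delta}$ on which its work, including the length of the result array, is at least*
$$n^{k-(m-1)\delta-o(1)}.$$

*Proof.* We represent $a\in\{1,\dots,n\}$ by the value $(m+1)a$. The array for $R_i$ has one position, with its own Boolean variable, for each tuple in $\{1,\dots,n\}^h$. If the variable is $1$, the position holds that tuple. Otherwise, it holds the tuple with its last value increased by $i$. Such an increased value occurs in no other relation. Since each attribute belongs to at least two relations, it occurs in no result tuple.

Call such a database *small* if $\mathsf{OUT}\le4(k+1)n^{k-m\delta}$. Let $W$ be the maximal work on small databases. We may assume $W\le n^k$.

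We first give each possible result tuple a fixed cell. We run the algorithm constantly many times, each time on its own copy of the initial memory. After each run, one processor per cell of the result array marks its tuple in a fresh table indexed by $k$-tuples. These processors then mark their tuples in a final table if a majority of the runs has marked them. With enough runs, each entry of the final table is wrong with probability at most $2^{-m-2}$. On small databases, only the first $\mathcal O(W)$ processors take part. Removing all others yields a machine that has this error bound on small databases.

Let $\beta=n^{-\delta}$, let $x$ be $\beta$-random, and let $u\in\{1,\dots,n\}^k$ be uniform and independent of $x$. Let $P_u$ consist of the $m$ variables that belong to the projections of $u$. Let $\mathcal U$ consist of the subsets of $P_u$ whose relations together contain all $k$ attributes. Since $h<k$, these sets have at least two elements. We verify the conditions of Proposition 3.3.

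For (1), a critical set is the union of two subsets of $P_u$, each of which misses some attribute. As $h\ge2$, some relation contains both missed attributes. Its variable is in neither subset. So we can take $\ell=m-1$.

For (2), each set in $\mathcal U$ determines $u$. So we can take $\theta=n^{-k}$.

For (3), let $x^*$ result from $x$ by setting all variables of $P_u$ to $1$. A tuple that differs from $u$ in every attribute is in the result for $x^*$ with probability $\beta^m$. There are at most $kn^{k-1}$ other tuples. Since $\beta^m\ge1/n$, the expected result size for $x^*$ is at most $(k+1)n^k\beta^m$. Hence $x^*$ is small with probability at least $\frac34$. By monotonicity, all $2^m$ inputs $x^Z$ with $Z\subseteq P_u$ are then small.

In that case, with probability at least $\frac34$, the final entry for $u$ is correct on all these inputs. It is then $1$ on exactly one of them, namely $x^*$. By equation (1) of Section 3, the set $P_u\in\mathcal U$ is a monomial of this cell at $x$. This happens with probability at least $\frac9{16}$.

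Proposition 3.3 gives $W\ge\beta^{m-1}n^{k-o(1)}$, as claimed. ∎

Sequential algorithms do not obey this bound. The following result is stated in [BG26] for listing hypercliques in $k$-partite hypergraphs. It applies to $q_{k,h}$ once the values of different attributes are made disjoint.

**Proposition 5.3** ([BG26, Theorems 1.3 and 1.6]). *For all $k>h\ge2$ there is a $\gamma>0$ such that $q_{k,h}$ can be evaluated deterministically in sequential time $(\mathsf{IN}^{k/h-\gamma}+\mathsf{OUT})(\log\mathsf{IN})^{\mathcal O(1)}$. The triangle join can also be evaluated in time $\mathsf{IN}^{270/181+o(1)}+\mathsf{OUT}^{1+o(1)}$.*

**Corollary 5.4.** *None of the joins $q_{k,h}$ with $k>h\ge2$ is weakly work-efficient in the sense of Section 2.2.*

*Proof.* We may assume $k/h-\gamma\ge1$. Let $\delta=\min\{1,h\gamma\}/m$. On the databases of Theorem 5.2, the first bound of Proposition 5.3 is $t\le n^{k-m\delta+o(1)}$. For $\varepsilon=\delta/k$ we get
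$$t^{1+\varepsilon}\le n^{k-(m-1)\delta-m\delta^2/k+o(1)},$$
which is polynomially smaller than the required work. ∎

The lower bound in the second row of Table 1 is the case $k=3$, $h=2$, $\delta=\frac1{181}$ of Theorem 5.2.

## 6 Conclusion

The sequential time of a relational algebra query gives no bound on its work exponent in constant time. Among the linear-time queries, every rational exponent greater than $1$ occurs. The weak work-efficiency established in [KSS26] thus depends on the query classes and sequential bounds considered there, and it does not extend to output-sensitive bounds for all joins.

Two questions are left open. First, the queries $q_\kappa$ need work $\mathsf{IN}^{\kappa-o(1)}$ in time $o(\log\mathsf{IN}/\log\log\mathsf{IN})$, and only linear work in time $\mathcal O(\log^2\mathsf{IN})$. We do not know where in between the work drops. Second, our large gaps use negation, and our gaps for joins use large results. Is there a conjunctive query with sequential time $\mathcal O(\mathsf{IN}+\mathsf{OUT})$ that is not weakly work-efficient?
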